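# WHEN THE MULTIPLIER MUST BE FIXED IN LOCAL SYMMETRIC DUALITY FOR MULTI-OBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

A pair of multi-objective programs is called local if feasibility and objective values at a point depend only on the kernel near that point. Suppose that a local pair satisfies weak duality for all smooth strongly concave-convex kernels, and that for simple quadratic kernels both programs attain the payoff at a common equilibrium point. We prove that one weight vector, independent of the kernel, is then a multiplier at every feasible point of both programs. The only exception occurs when both variables are scalar and there are at least three objectives; median rules then give pairs with a variable multiplier. Outside this case, if the two variables move the objectives only within subspaces $U$ and $V$ which span the objective space and share a positive vector, the multiplier must be fixed on $U\cap V$ and can be left to vary in all the remaining directions.

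## 1. Introduction

Symmetric duality goes back to Dorn [6], who required that dualising twice should return the original program. Dantzig, Eisenberg and Cottle [5] built such a pair from a concave-convex kernel $K(x,y)$, and Mond and Weir [12] gave another under weaker convexity assumptions. Weir and Mond [16] carried the theory over to kernels with values in $R^p$. It has since been extended to nondifferentiable, second-order and cone-constrained programs; see for example [10] and [18].

The theorems of [16] compare primal and dual solutions which carry the same weight vector $\lambda$. Chandra and Durga Prasad [3] objected to this restriction and gave each program its own variable multiplier. They found that weak duality is then lost, and they left open whether a better formulation could avoid both defects.

The aim of this paper is to answer that question for all *local* pairs at once. The programs of such a pair may use any auxiliary variables and any derivatives of $K$ at the current point. They need not be symmetric or depend continuously on the data. We assume weak duality for smooth strongly concave-convex kernels. We also assume that, for a dense set of elementary quadratic kernels, both programs attain the payoff at a common equilibrium point of the associated game. Let $x\in R^m$ and $y\in R^n$. The results are as follows.

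(a) If $\max(m,n)\ge2$ or $p\le2$, one $\lambda$ is a multiplier at every feasible point of both programs, for every kernel (Theorem 1). Except at the saddle point of $\lambda^TK$, the bounds on $\lambda^TK$ given by the pair are no better than those of [5] (Theorem 2).

(b) Suppose that the partial derivatives of the kernels are confined to subspaces $U$ and $V$ which span $R^p$ and share a positive vector. If $\max(m,n)\ge 2$ or $\dim(U\cap V)\le2$, the multiplier must be fixed on $U\cap V$. The remaining $p-\dim(U\cap V)$ degrees of freedom can all be retained (Theorems 1 and 3).

(c) If $m=n=1$, the place of $\lambda$ in Theorem 1 is taken by a possibly nonlinear mean, such as the median. For unrestricted kernels every such mean occurs (Theorem 4).

Programs which evaluate $K$ at several points are not covered. Neither are pairs whose common value is not a payoff, or pairs for which weak duality is claimed only on a smaller class, such as the quadratic kernels.

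Equilibria of vector-valued games are due to Shapley [15]. Corley [4] showed that they are not interchangeable; see also Hamel and Löhne [8]. These examples, like that of [3], concern one given solution concept, whereas we treat every local one. Our conclusion resembles the theorems of Arrow [1] and Harsanyi [9]. The exception in (c) reflects the median theorem of Black [2] and its failure in higher dimensions (Plott [14]). Norde *et al.* [13] rule out equilibrium selections by embedding games in larger ones, an idea akin to our Lemma 1. Whitmeyer [17] characterises the continuous evaluations of lotteries for which the minimax theorem holds. There a scalar evaluation is given in advance, while here its existence is the main thing to be proved.

## 2. Preliminaries and statement of problems

Let $C\subset R^p$ be a closed convex pointed cone and let $e\in\operatorname{int}C$. We write $z\leqq w$ if $w-z\in C$, and $z<w$ if $w-z\in\operatorname{int}C$. With $C^*$ the dual cone, the set $\Lambda=\{\lambda\in C^*:\lambda^Te=1\}$ is compact. Let $S\subset R^m$ and $T\subset R^n$ be closed convex sets with nonempty interiors, where $m,n\ge1$. In [3], $C$, $S$ and $T$ are the non-negative orthants and $e=(1,\dots,1)^T$.

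Fix subspaces $U,V$ with $U+V=R^p$ and $e\in Z:=U\cap V$. The principal case is $U=V=R^p$.

DEFINITION 1. *The class $\mathcal K$ consists of the $C^\infty$ maps $K:R^m\times R^n\to R^p$ such that*

(i) *the columns of the Jacobian matrix $\nabla_1K$ lie in $U$, and those of $\nabla_2K$ lie in $V$;*

(ii) *for some $\varepsilon>0$, depending on $K$, we have $\nabla_{11}[\lambda^TK]\preceq-\varepsilon I$ and $\nabla_{22}[\lambda^TK]\succeq\varepsilon I$ everywhere, for all $\lambda\in\Lambda$.*

*A kernel in $\mathcal K$ is elementary if it has the form $k+Ax+By+\frac M2(|y|^2-|x|^2)e$ with $M>0$.*

DEFINITION 2. ([4], [15]): *A point $(x,y)\in S\times T$ is an equilibrium point of the game $\{S,T,K\}$ if no $u\in S$ has $K(u,y)>K(x,y)$ and no $v\in T$ has $K(x,v)<K(x,y)$.*

At an equilibrium point of $K\in\mathcal K$, separation gives $\mu,\alpha\in\Lambda$ such that $x$ maximises $\mu^TK(\cdot,y)$ on $S$ and $y$ minimises $\alpha^TK(x,\cdot)$ on $T$.

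DEFINITION 3. *A local pair assigns to each $K\in\mathcal K$ and $(x,y)\in S\times T$ two subsets $P_K(x,y)$ and $D_K(x,y)$ of $R^p$, which are the same for any two kernels that agree on a neighbourhood of $(x,y)$.*

Here $P_K(x,y)$ is the set of objective values taken by the minimisation problem at $(x,y)$ as its multipliers and other auxiliary variables range over their feasible values. It is empty if $(x,y)$ is infeasible. The set $D_K(x,y)$ has the same meaning for the maximisation problem.

DEFINITION 4. *A local pair satisfies weak duality if $z<w$ never holds for $K\in\mathcal K$, $z\in P_K(x,y)$ and $w\in D_K(u,v)$. It satisfies strong duality if every $K$ in a dense set of elementary kernels has an equilibrium point $(x,y)$ with $K(x,y)\in P_K(x,y)\cap D_K(x,y)$.*

Density refers to the parameters $(k,A,B,M)$.

DEFINITION 5. *A mean on $Z$ is a function $\theta:Z\to R$ such that $\theta(W)\le\theta(W')$ whenever $W\leqq W'$, and*
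$$\theta(sW+ce)=s\theta(W)+c\qquad(s,c\in R,\ W\in Z).\tag{1}$$

Every mean is Lipschitz, because $-ce\leqq W-W'\leqq ce$ implies $|\theta(W)-\theta(W')|\le c$.

For nonempty $\Gamma\subset\Lambda$ we now state two problems.

$(P_\Gamma)$: $V$-min $K(x,y)+te$ subject to $(x,y)\in S\times T$, $\mu\in\Gamma$ and
$$\mu^T\nabla_1K(x,y)(u-x)\le t\quad\text{for all }u\in S.\tag{2}$$

$(D_\Gamma)$: $V$-max $K(u,v)-te$ subject to $(u,v)\in S\times T$, $\alpha\in\Gamma$ and
$$\alpha^T\nabla_2K(u,v)(y-v)\ge-t\quad\text{for all }y\in T.\tag{3}$$

This is a local pair, and each problem is obtained from the other by exchanging the players and changing the sign of $K$. If $S=R^m_+$, then (2) says that $\nabla_1[\mu^TK]$ has no positive component and that $t\ge-x^T\nabla_1[\mu^TK]$. With orthants and the least feasible $t$, the choice $\Gamma=\{\lambda\}$ therefore gives the Wolfe-type pair with a fixed multiplier. The choice $\Gamma=\Lambda$ gives the pair of [3], whose problem (D) we read as the maximisation problem symmetric to (P).

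We shall use the following existence theorem [11, Chapter I]. Let $F$ be a continuous vector field on a closed convex set $\Omega$. Suppose that, for some $\omega_0\in\Omega$, we have $F(\omega)^T(\omega-\omega_0)/|\omega-\omega_0|\to\infty$ as $|\omega|\to\infty$ in $\Omega$. Then some $\omega\in\Omega$ satisfies
$$F(\omega)^T(\omega'-\omega)\ge0\quad\text{for all }\omega'\in\Omega.\tag{4}$$
For $K\in\mathcal K$ and $\lambda\in\Lambda$, the field $F_\lambda=(-\nabla_1[\lambda^TK],\nabla_2[\lambda^TK])$ satisfies
$$(F_\lambda(\omega)-F_\lambda(\omega'))^T(\omega-\omega')\ge\varepsilon|\omega-\omega'|^2.\tag{5}$$
Hence $\lambda^TK$ has exactly one saddle point in $S\times T$, namely the solution of (4) for $F_\lambda$.

## 3. Vector-valued infinite games and local pairs

A *jet* is a tuple $j=(x,y,k,a,b)$, where $(x,y)\in S\times T$, $k\in R^p$, $a$ is a $p\times m$ matrix with columns in $U$, and $b$ is a $p\times n$ matrix with columns in $V$. It is *interior* if $(x,y)\in\operatorname{int}(S\times T)$. The jet of $K$ at $(x,y)$ is $(x,y,K,\nabla_1K,\nabla_2K)$, evaluated there. Every jet is the jet of some elementary kernel.

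Put
$$Q=\{q+q':q\in U,\ q'\in V,\ q>0,\ q'>0\}.$$
Since $U+V=R^p$, this is an open convex cone. It lies in $\operatorname{int}C$ and contains every vector $q>0$ of $U$ or of $V$, as one sees by splitting off a small multiple of $e$. In the principal case $Q=\operatorname{int}C$.

Given jets $j=(x,y,k,a,b)$ and $j'=(u,v,k',a',b')$, we always write
$$X=u-x,\qquad Y=v-y,\qquad d=k'-k.$$
We call the jets *compatible* if $X\ne0$, $Y\ne0$ and
$$aX+b'Y-d\in Q,\qquad d-a'X-bY\in Q.\tag{6}$$
This relation is symmetric and open. The first lemma joins two games into one.

LEMMA 1. *(Joining two games): Let $K,K'\in\mathcal K$, and suppose that the jet of $K$ at $(x,y)$ is compatible with the jet of $K'$ at $(u,v)$. Then some $L\in\mathcal K$ equals $K$ near $(x,y)$ and equals $K'$ near $(u,v)$.*

PROOF. *Step 1: one player.* Suppose that $a,\hat a$ have columns in $U$, that $\hat d\in U$, and that $\hat aX<\hat d<aX$. We construct a smooth $G:R^m\to U$ with
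$$G(x)=0,\quad G(u)=\hat d,\quad\nabla G(x)=a,\quad\nabla G(u)=\hat a,$$
such that the Hessians of $\lambda^TG$, $\lambda\in\Lambda$, are uniformly negative definite.

Use affine coordinates $(s,\zeta)\in R\times R^{m-1}$ in which $x=(0,0)$ and $u=(1,0)$. Split $a=(a_0,a_1)$ and $\hat a=(\hat a_0,\hat a_1)$ accordingly, so that $\hat a_0<\hat d<a_0$. For small $\delta>0$ the equations
$$\tfrac\delta2e+(1-\delta)\tau_0+\delta\tau_1=a_0-\hat d,\qquad
\tfrac\delta2e+\delta\tau_0+(1-\delta)\tau_1=\hat d-\hat a_0$$
have a solution with $\tau_0,\tau_1\in U$ and $\tau_0,\tau_1>0$. Let $\beta$ be a smooth probability density supported in $(0,1)$ with mean $\delta$. Define $g$ by
$$g(0)=0,\qquad g'(0)=a_0,\qquad -g''(s)=\delta e+\beta(s)\tau_0+\beta(1-s)\tau_1 .$$
The two equations give $g(1)=\hat d$ and $g'(1)=\hat a_0$. Now set
$$G(s,\zeta)=g(s)+\big(a_1+\chi(s)(\hat a_1-a_1)\big)\kappa(\zeta)-M|\zeta|^2e.$$
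Here $\chi$ and $\kappa$ are smooth with compact support, $\chi(0)=0$, $\chi(1)=1$, and $\kappa(\zeta)=\zeta$ near $0$. Then $G$ has the required values and derivatives. Choose $\sup|\kappa|$ so small that $\partial_s^2[\lambda^TG]\le-\delta/2$ for all $\lambda\in\Lambda$. All second derivatives of the middle term are bounded, so a large $M$ gives uniform negative definiteness.

*Step 2: matching the jets.* By (6), write
$$aX+b'Y-d=q_1+q_2,\qquad d-a'X-bY=q_3+q_4,$$
with $q_1,q_3\in U$, $q_2,q_4\in V$ and all $q_i>0$. Put $d_1=aX-q_1\in U$, $d_2=bY+q_4\in V$ and $h=d-d_1-d_2$. Then
$$h=a'X+q_3-d_1=b'Y-q_2-d_2.$$
Hence $h\in Z$, and
$$a'X-h<d_1<aX,\qquad bY<d_2<b'Y-h.$$
Choose real affine functions $\ell$ on $R^m$ and $\ell'$ on $R^n$ with $\ell(x)=\ell'(y)=0$ and $\ell(u)=\ell'(v)=1$. Step 1 gives $G$ with values $0,d_1$ and derivatives $a$, $a'-h\nabla\ell^T$ at $x,u$. With signs reversed, it gives a uniformly convex $H:R^n\to V$ with values $0,d_2$ and derivatives $b$, $b'-h\nabla\ell'^T$ at $y,v$. Then
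$$L_0(\xi,\eta)=k+G(\xi)+H(\eta)+\ell(\xi)\ell'(\eta)h$$
belongs to $\mathcal K$ and has both prescribed jets.

*Step 3: matching on neighbourhoods.* We use the standard logarithmic cut-off. Let $\psi_0:R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\psi_N(\omega)=\psi_0(-N^{-1}\log|\omega|)$, with $\psi_N(0)=1$. This function equals $1$ near $0$, and its support shrinks to $0$ as $N\to\infty$. Its derivatives of order $i=1,2$ are $O(N^{-1}|\omega|^{-i})$. So if a smooth map $\Delta$ vanishes at $0$ with its first derivatives, then
$$\nabla^2(\psi_N\Delta)=\psi_N\nabla^2\Delta+O(1/N)\quad\text{uniformly}.\tag{7}$$

Translate $(x,y)$ to the origin, let $\Delta=K-L_0$, and put
$$\Delta_1(\xi)=\Delta(\xi,0)-M|\xi|^2e,\qquad\Delta_2(\eta)=\Delta(0,\eta)+M|\eta|^2e,\qquad\Delta_3=\Delta-\Delta_1-\Delta_2.$$
These three maps vanish at the origin with their first derivatives. By Definition 1(i) they take values in $U$, $V$ and $Z$ respectively. Choose $M$ so that, near $0$, every $\lambda^T\Delta_1$ is concave and every $\lambda^T\Delta_2$ is convex. By (7),
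$$L_1=L_0+\psi_N(\xi)\Delta_1(\xi)+\psi_N(\eta)\Delta_2(\eta)$$
lies in $\mathcal K$ for large $N$. Since $u\ne0$ and $v\ne0$, it also equals $L_0$ near $(u,v)$ for large $N$. Fix such an $N$.

Near the origin $L_1+\Delta_3=K$. For large $N'$, the Hessian of $L_2=L_1+\psi_{N'}(\xi,\eta)\Delta_3$ is therefore
$$(1-\psi_{N'})\nabla^2L_1+\psi_{N'}\nabla^2K+O(1/N').$$
Thus $L_2\in\mathcal K$, $L_2=K$ near the origin, and $L_2=L_0$ near $(u,v)$. Repeating the operation at $(u,v)$ with $K'$ leaves a neighbourhood of the origin unchanged and gives $L$. ∎

For Lemmas 2 to 5, fix a local pair satisfying weak and strong duality. Let $\mathcal P$ be the closure of the set of all $(j,z)$, where $j$ is the jet of some $K\in\mathcal K$ at some $(x,y)$ and $z\in P_K(x,y)$. Define $\mathcal D$ in the same way. Let $\Sigma$ be the set of jets $j=(x,y,k,a,b)$ with $(j,k)\in\mathcal P\cap\mathcal D$.

LEMMA 2. *If $(j,z)\in\mathcal P$, $(j',w)\in\mathcal D$ and $j,j'$ are compatible, then $z<w$ is impossible.*

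PROOF. Compatibility and $z<w$ are open conditions. If both hold, we may therefore assume that the jets come from kernels $K,K'$ with $z\in P_K(x,y)$ and $w\in D_{K'}(u,v)$. By locality, the kernel $L$ of Lemma 1 has $z\in P_L(x,y)$ and $w\in D_L(u,v)$. This contradicts weak duality. ∎

LEMMA 3. *For every interior jet $(x,y,k,A,B)$ there are $\mu,\alpha\in\Lambda$ such that*
$$(x,y,k,\ A-e\mu^TA,\ B-e\alpha^TB)\in\Sigma.$$

PROOF. Choose kernels
$$K^r(\xi,\eta)=k_r+A_r(\xi-x)+B_r(\eta-y)+\tfrac{M_r}2\big(|\eta-y|^2-|\xi-x|^2\big)e$$
from the dense set of Definition 4, with $(k_r,A_r,B_r)\to(k,A,B)$ and $M_r\to\infty$. Let $(x_r,y_r)$ be the equilibrium point supplied by strong duality, with weights $\mu_r,\alpha_r\in\Lambda$. Since $(x,y)$ is interior and $\Lambda$ is bounded, for large $r$ we have
$$x_r=x+A_r^T\mu_r/M_r,\qquad y_r=y-B_r^T\alpha_r/M_r.$$
At this point $\nabla_1K^r=A_r-e\mu_r^TA_r$ and $\nabla_2K^r=B_r-e\alpha_r^TB_r$. Also $(x_r,y_r)\to(x,y)$ and $K^r(x_r,y_r)\to k$. Pass to a subsequence along which $\mu_r$ and $\alpha_r$ converge. ∎

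## 4. Symmetric duality and the fixed multiplier

It is natural to hope, as in [3], that efficient primal solutions remain efficient for the dual when weak duality is abandoned. The following example shows that this fails for $(P_\Lambda)$ and $(D_\Lambda)$.

Example: Let $C=R^2_+$, $e=(1,1)^T$ and $S=T=R_+$. With $\xi=x-2$ and $\eta=y-2$, let
$$K_1=\xi+\eta+\eta^2-\tfrac12\xi^2,\qquad K_2=-\xi-\eta+\eta^2-\tfrac12\xi^2.$$
Put $\gamma=\mu_1-\mu_2\in[-1,1]$. Constraint (2) reads $\xi\ge\gamma$ and $t\ge(2+\xi)(\xi-\gamma)$. So every primal value $z$ satisfies
$$\mu^Tz\ge\big(\eta+\tfrac\gamma2\big)^2+\tfrac{\gamma^2}4+(\xi-\gamma)\big(2+\tfrac{\xi+\gamma}2\big),$$
which is positive unless $\xi=\eta=\gamma=0$. Hence $(x,y)=(2,2)$, $\mu=(\frac12,\frac12)$, $t=0$ is efficient, with value $0$. It satisfies all the hypotheses of [3, Theorem 3].

However, $(u,v)=(\frac94,\frac74)$, $\alpha=(\frac34,\frac14)$, $t=0$ is dual feasible with value $e/32$, while every dual value at $(2,2)$ is $\leqq0$. Thus that theorem does not hold as stated. We use no result of [3].

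We return to our fixed local pair. The weights in Lemma 3 might depend in any way on $(x,y,k,A,B)$. The next lemma is the main step in removing this dependence. For $W\in R^p$, let $[W]$ denote the matrix, of the size required, whose first column is $W$ and whose other columns are zero. Thus $[W]X=X_1W$.

LEMMA 4. *There is a function $\theta:Z\to R$ satisfying (1) such that*
$$(x,y,k,\ s[W-\theta(W)e],\ 0)\in\Sigma,\qquad(x,y,k,\ 0,\ s[W-\theta(W)e])\in\Sigma\tag{8}$$
*for all $W\in Z$, $s\neq0$, $k\in R^p$ and $(x,y)\in\operatorname{int}(S\times T)$.*

PROOF. Fix $W\in Z$. Consider interior members of $\Sigma$ of the two kinds
$$j=(x,y,k,\ s[W-\vartheta e],\ 0),\qquad j'=(u,v,k',\ 0,\ s'[W-\vartheta'e]),$$
where $s,s'\ne0$. We call $s,s'$ the scales and $\vartheta,\vartheta'$ the labels, and regard them as part of the data. By Lemma 3, jets of each kind exist for every interior point, every value and every scale. We shall show that all labels are equal.

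Let $\nu(d)=\inf\{\tau:\tau e-d\in Q\}$. This is finite, and $\nu(\delta e)=\delta$. Suppose that
$$sX_1=-s'Y_1=\rho\ne0\quad\text{and}\quad d\in Q.$$
The two expressions in (6) are then $\rho(\vartheta'-\vartheta)e-d$ and $d$. Since $k<k'$, Lemma 2 shows that the jets are not compatible. Therefore
$$\rho(\vartheta'-\vartheta)\le\nu(d).\tag{9}$$

Take two jets of the first kind, with data $(x,y,k,s,\vartheta)$ and $(\tilde x,\tilde y,\tilde k,\tilde s,\tilde\vartheta)$, such that $s\tilde s<0$ and $y_1\ne\tilde y_1$. Choose $u\in\operatorname{int}S$ with $u_1>\max(x_1,\tilde x_1)$ if $s>0$, and with $u_1<\min(x_1,\tilde x_1)$ if $s<0$. Then
$$\rho=s(u_1-x_1)>0,\qquad\tilde\rho=\tilde s(u_1-\tilde x_1)<0.$$
Put
$$v=\frac{\rho\tilde y-\tilde\rho y}{\rho-\tilde\rho}\in\operatorname{int}T,\qquad s'=\frac{\rho-\tilde\rho}{y_1-\tilde y_1}.$$
Then $-s'(v_1-y_1)=\rho$ and $-s'(v_1-\tilde y_1)=\tilde\rho$. Let $k'$ be any vector with $k'-k\in Q$ and $k'-\tilde k\in Q$; for example, $k+\tau e$ with $\tau$ large. Take a jet of the second kind at $(u,v)$ with value $k'$ and scale $s'$. Applying (9) to it and each of the two given jets, and eliminating its label, we obtain
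$$\tilde\vartheta-\vartheta\le\frac{\nu(k'-k)}{\rho}+\frac{\nu(k'-\tilde k)}{|\tilde\rho|}.\tag{10}$$

If $k=\tilde k$, take $k'=k+\delta e$ and let $\delta\downarrow0$. This gives $\tilde\vartheta\le\vartheta$, and exchanging the two jets gives equality. Any two jets of the first kind with value $k$ can be joined by a chain of such jets in which neighbours have scales of opposite sign and different $y_1$. So the label depends only on $k$.

If $k\ne\tilde k$, we may now multiply $s$ and $\tilde s$ by an arbitrarily large positive number without changing the labels. Keeping $u$ and $k'$ fixed, the right side of (10) tends to zero. Exchanging the jets again gives equality. Thus all jets of the first kind have one label, which we call $\theta(W)$.

Given a jet of the second kind, choose an interior $(x,y)$ with $X_1\neq0$ and $Y_1\ne0$. Put $\rho=-s'Y_1$, $s=\rho/X_1$ and $k=k'-\delta e$. Letting $\delta\downarrow0$ in (9) gives $\rho(\vartheta'-\theta(W))\le0$. As $Y_1$ can have either sign, $\vartheta'=\theta(W)$. This proves (8).

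Finally, for $s\ne0$,
$$[W-\theta(W)e]=s^{-1}\big[(sW+ce)-(s\theta(W)+c)e\big],$$
so the uniqueness of labels gives (1). For $s=0$, note that the label which Lemma 3 supplies for $ce$ is $c$. ∎

LEMMA 5. *Let $W\in Z$ and $t\ge0$.*

(i) *Let $(j,z)\in\mathcal P$, where $j=(x,y,k,a,b)$ and $z\leqq k+te$. If $W\leqq a(u-x)$ for some $u\in S$, then $\theta(W)\le t$.*

(ii) *Let $(j',w)\in\mathcal D$, where $j'=(u,v,k',a',b')$ and $w\geqq k'-te$. If $W\geqq b'(y-v)$ for some $y\in T$, then $\theta(W)\ge-t$.*

PROOF. (i) Suppose that $\theta(W)>t$. Subtract a small multiple of $e$ from $W$ and then move $u$ slightly. We may thus assume that $u\in\operatorname{int}S$, $X\ne0$, $W<aX$ and $\delta:=\theta(W)>t$. Choose $v\in\operatorname{int}T$ with $Y_1\ne0$, so close to $y$ that $\delta e-bY\in Q$. By (8),
$$j'=(u,v,\ k+\delta e,\ 0,\ -Y_1^{-1}[W-\delta e])\in\Sigma.$$
The expressions in (6) are $aX-W$ and $\delta e-bY$, and both lie in $Q$. But $z<k+\delta e$, contrary to Lemma 2.

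(ii) If the assertion fails, we may likewise assume that $y\in\operatorname{int}T$, $Y\ne0$, $W+b'Y>0$ and $\delta:=-\theta(W)>t$. Choose $x\in\operatorname{int}S$ with $X_1\ne0$ and $\delta e-a'X\in Q$. Then
$$j=(x,y,\ k'-\delta e,\ X_1^{-1}[W+\delta e],\ 0)\in\Sigma.$$
The expressions in (6) are $W+b'Y$ and $\delta e-a'X$, and both lie in $Q$. But $k'-\delta e<w$, again contrary to Lemma 2. ∎

THEOREM 1. *(Fixed multiplier): Let a local pair satisfy weak and strong duality.*

(i) *There is a unique mean $\theta$ on $Z$ such that, for all $K\in\mathcal K$, $x,u\in S$, $y,v\in T$, $W\in Z$ and $t\ge0$,*
$$z\in P_K(x,y),\ \ z\leqq K(x,y)+te,\ \ W\leqq\nabla_1K(x,y)(u-x)\ \Longrightarrow\ \theta(W)\le t,$$
$$w\in D_K(u,v),\ \ w\geqq K(u,v)-te,\ \ W\geqq\nabla_2K(u,v)(y-v)\ \Longrightarrow\ \theta(W)\ge-t.$$

(ii) *Suppose that $\max(m,n)\ge2$ or $\dim Z\le2$. Then $\theta$ is linear. Put*
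$$\Gamma=\{\lambda\in\Lambda:\lambda^TW=\theta(W)\text{ for all }W\in Z\}.$$
*If $z\in P_K(x,y)$ and $z\leqq K(x,y)+te$ with $t\ge0$, then $(x,y,\mu,t)$ is feasible for $(P_\Gamma)$ for some $\mu$. If $w\in D_K(u,v)$ and $w\geqq K(u,v)-te$ with $t\ge0$, then $(u,v,\alpha,t)$ is feasible for $(D_\Gamma)$ for some $\alpha$. When $U=V=R^p$, the set $\Gamma$ consists of a single vector $\lambda$.*

PROOF. (i) Take $\theta$ from Lemma 4. The two implications follow from Lemma 5.

To prove monotonicity, let $W\leqq W'$ in $Z$. Take the first jet in (8) for $W'$, and choose $s$ and $u\in S$ with $s(u_1-x_1)=1$. Then $W-\theta(W')e\leqq a(u-x)$. Lemma 5(i) with $t=0$ gives $\theta(W)\le\theta(W')$.

Let $\theta'$ be another mean satisfying the implications. Replacing $W$ by $W-\delta e$ and $t$ by $t+\delta$, and letting $\delta\downarrow0$, extends the first implication to the closure $\mathcal P$. Apply it to the first jet in (8), with $s(u_1-x_1)=\pm1$. We obtain $\pm(\theta'(W)-\theta(W))\le0$, so $\theta'=\theta$.

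(ii) If $\dim Z\le2$, linearity follows from (1). Let $m\ge2$, and let $A$ be any $p\times m$ matrix with columns in $Z$. Lemma 3 gives an interior jet in $\Sigma$ with $a=A-e\mu^TA$. Lemma 5(i), with $t=0$ and $W=aX$, shows that
$$\theta(AX)\le\mu^TAX$$
for all small $X$. Replacing $X$ by $-X$ and using (1), we get equality for all $X$. Any two vectors of $Z$ can be columns of $A$, so $\theta$ is additive and hence linear. If $n\ge2$, use $B$ and Lemma 5(ii) instead.

Now let $z$ and $t$ be as stated, and let $a=\nabla_1K(x,y)$. The convex set
$$\{a(u-x)-te-W_0:\ u\in S,\ W_0\in Z,\ \theta(W_0)=0\}$$
does not meet $\operatorname{int}C$. Otherwise $W=W_0+(t+\delta)e$ would contradict (i) for small $\delta>0$. By separation, some $\mu\in\Lambda$ is non-positive on this set. It must vanish on the subspace $\ker\theta$. Since $\mu^Te=\theta(e)=1$, it follows that $\mu\in\Gamma$, and (2) holds. The dual assertion follows in the same way, with $-\operatorname{int}C$ in place of $\operatorname{int}C$.

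Strong duality supplies a feasible point, so $\Gamma$ is nonempty. If $Z=R^p$, it has just one element. ∎

Every $z$ satisfies $z\leqq K(x,y)+te$ for large $t$, and similarly for $w$. So the theorem applies to every feasible point, whatever the form of the objective functions. In the setting of [3] it gives the following.

COROLLARY 1. *Let $U=V=R^p$, let $S,T$ be the non-negative orthants, and let $\max(m,n)\ge2$ or $p\le2$. For every local pair satisfying weak and strong duality there is a $\lambda\in\Lambda$ such that, for all $K\in\mathcal K$, the gradient $\nabla_1[\lambda^TK]$ is non-positive at every primal feasible point and $\nabla_2[\lambda^TK]$ is non-negative at every dual feasible point.*

In the principal case we can also bound objective values of arbitrary form.

THEOREM 2. *(Best possible bounds): Assume the hypotheses of Theorem 1(ii), with $U=V=R^p$ and $\Gamma=\{\lambda\}$. Let $K\in\mathcal K$, and let $(x,y)\in S\times T$ be different from the saddle point of $\lambda^TK$. Then all $z\in P_K(x,y)$ and $w\in D_K(x,y)$ satisfy*
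$$\lambda^Tz\ge\lambda^TK(x,y)+\sup_{u\in S}\lambda^T\nabla_1K(x,y)(u-x),$$
$$\lambda^Tw\le\lambda^TK(x,y)+\inf_{v\in T}\lambda^T\nabla_2K(x,y)(v-y).$$

PROOF. By Lemma 5, $\lambda^T$ annihilates both matrices of every interior jet in $\Sigma$. Conversely, let an interior jet have $\lambda^TA=0$ and $\lambda^TB=0$. The first observation, applied to the jet given by Lemma 3, yields $\mu^TA=0$ and $\alpha^TB=0$. So the original jet belongs to $\Sigma$.

Let $j=(x,y,k,a,b)$ be the jet of $K$. Denote the supremum and infimum in the statement by $\sigma_1\ge0$ and $\sigma_2\le0$. They both vanish only at the saddle point, so $\sigma_2<\sigma_1$.

Let $d$ be any vector with $\sigma_2<\lambda^Td<\sigma_1$. Choose an interior $(u,v)$ with $X_1\neq0$, $Y_1\ne0$ and $\lambda^TbY<\lambda^Td<\lambda^TaX$. Writing $\pi W=W-(\lambda^TW)e$, put
$$j'=\big(u,v,\ k+d,\ X_1^{-1}[\pi(d-bY)],\ Y_1^{-1}[\pi(d-aX)]\big).$$
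Then $j'\in\Sigma$. The expressions in (6) are $\lambda^T(aX-d)\,e$ and $\lambda^T(d-bY)\,e$, so $j'$ is compatible with $j$. By Lemma 2, neither $z<k+d$ nor $k+d<w$ can hold.

If $\lambda^T(z-k)<\sigma_1$, we could take $d=z-k+\tau e$ for a suitable $\tau>0$, a contradiction. If $\lambda^T(w-k)>\sigma_2$, we could take $d=w-k-\tau e$, again a contradiction. ∎

## 5. Symmetric duality with variable multipliers

We now show that the freedom left by Theorem 1 is really available.

THEOREM 3. *(Variable multipliers): Let $\Gamma\subset\Lambda$ be nonempty.*

(i) *For every $K\in\mathcal K$ and $\lambda\in\Gamma$, the saddle point of $\lambda^TK$ is an equilibrium point which is feasible for $(P_\Gamma)$ and $(D_\Gamma)$ with $t=0$. In particular, strong duality holds.*

(ii) *Weak duality holds if and only if, for all $\mu,\alpha\in\Gamma$, some $\lambda\in\Lambda$ agrees with $\mu$ on $U$ and with $\alpha$ on $V$.*

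(iii) *Let $\lambda^*\in\Lambda\cap\operatorname{int}C^*$. The condition in (ii) holds for every sufficiently small neighbourhood $\Gamma$ of $\lambda^*$ in the affine space $\{\lambda:\lambda=\lambda^*\text{ on }Z\}$, whose dimension is $p-\dim Z$.*

PROOF. (i) Feasibility is (4) for $F_\lambda$. The saddle point is an equilibrium point because $\lambda$ is positive on $\operatorname{int}C$.

(ii) Assume the condition. Let $z$ be a primal value at $(x,y)$ with multiplier $\mu$, and let $w$ be a dual value at $(u,v)$ with multiplier $\alpha$. Then $z-K(u,y)\in U$ and $K(u,y)-w\in V$. The gradient inequalities, with (2) and (3), give
$$\lambda^T(z-w)=\mu^T(z-K(u,y))+\alpha^T(K(u,y)-w)\ge0.$$
So $z<w$ is impossible.

Conversely, let the condition fail for $\mu,\alpha$. Then no $\lambda\in\Lambda$ vanishes on the subspace $(U\cap\mu^\perp)+(V\cap\alpha^\perp)$. By separation there are $W\in U\cap\mu^\perp$ and $W'\in V\cap\alpha^\perp$ with $W+W'>0$. Choose $\delta>0$ with $d=W+W'-\delta e>0$, and choose $\tau$ with $d+\tau e\in Q$. For any two points of $S\times T$ with $X_1\neq0$ and $Y_1\ne0$, the jets
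$$(x,y,\ 0,\ X_1^{-1}[W],\ -\tau Y_1^{-1}[e]),\qquad(u,v,\ d,\ 0,\ Y_1^{-1}[W'])$$
are compatible. By Lemma 1 they belong to one kernel. For this kernel $(x,y,\mu,0)$ is primal feasible with value $0$, and $(u,v,\alpha,0)$ is dual feasible with value $d>0$.

(iii) If $\mu$ and $\alpha$ agree on $Z$, there is exactly one vector $\lambda(\mu,\alpha)$ which agrees with $\mu$ on $U$ and with $\alpha$ on $V$. It depends linearly on $(\mu,\alpha)$, and $\lambda(\lambda^*,\lambda^*)=\lambda^*$. So it lies in $\Lambda$ for all $\mu,\alpha$ near $\lambda^*$ in the affine space. ∎

COROLLARY 2. *Under the hypotheses of Theorem 1(ii), the set*
$$E(K)=\{(x,y):K(x,y)\in P_K(x,y)\cap D_K(x,y)\}$$
*has Hausdorff dimension at most $p-\dim Z$ for every $K\in\mathcal K$. It has at most one point if $U=V=R^p$. If $m\ge\dim U-\dim Z$ and $n\ge\dim V-\dim Z$, the bound is attained by a pair from Theorem 3(iii) and an elementary kernel.*

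PROOF. By Theorem 1(ii) with $t=0$, each $\omega\in E(K)$ solves (4) for $F_\lambda$, where $\lambda=\lambda(\mu,\alpha)$ and $\mu,\alpha\in\Gamma$. These vectors $\lambda$ lie in a bounded subset of an affine space of dimension $p-\dim Z$. They satisfy (5), since $\nabla_1[\lambda^TK]=\nabla_1[\mu^TK]$ and $\nabla_2[\lambda^TK]=\nabla_2[\alpha^TK]$. If $\omega,\omega'$ correspond to $\lambda,\lambda'$, then (4) and (5) give
$$\varepsilon|\omega-\omega'|\le|F_\lambda(\omega)-F_{\lambda'}(\omega)|\le\|\nabla K(\omega)\|\,|\lambda-\lambda'|.$$
Fixing $\omega$ shows that $E(K)$ is bounded. The same inequality then shows that $\omega$ is a Lipschitz function of $\lambda$. This proves the first two assertions.

For the last, let the columns of $A$ and $B$ span complements of $Z$ in $U$ and $V$ respectively. Take an elementary kernel centred at an interior point $(x,y)$, as in Lemma 3, with $M$ large. The saddle point of $\lambda^TK$ is $(x+A^T\lambda/M,\ y-B^T\lambda/M)$. This is an injective affine function of $\lambda$ on the set $\Gamma$ of Theorem 3(iii). ∎

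It remains to treat the exceptional case $m=n=1$. For a mean $\theta$ on $R^p$, let $(P_\theta)$ and $(D_\theta)$ be the problems of Section 2 with the multipliers removed and with (2) and (3) replaced by
$$\theta\big(\nabla_1K(x,y)(u-x)\big)\le t\quad(u\in S),\qquad\theta\big(\nabla_2K(u,v)(y-v)\big)\ge-t\quad(y\in T).$$
Since $\theta$ is odd, this local pair is symmetric.

THEOREM 4. *(Scalar variables): Let $m=n=1$ and $U=V=R^p$. For every mean $\theta$ on $R^p$, the pair $(P_\theta)$, $(D_\theta)$ satisfies weak duality. Every $K\in\mathcal K$ has an equilibrium point which is feasible for both problems with $t=0$. The mean attached to this pair by Theorem 1 is $\theta$.*

PROOF. Let $z=k+te$ and $w=k'-t'e$ be primal and dual values at points with jets $(x,y,k,a,b)$ and $(u,v,k',a',b')$. Concavity and convexity give
$$k'-b'Y\leqq K(u,y)\leqq k+aX.$$
If $z<w$, then $aX>-b'Y+(t+t')e$. Hence $\theta(aX)>\theta(-b'Y)+t+t'\ge t$, contrary to primal feasibility. This proves weak duality.

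Consider the continuous field $F=(-\theta(\nabla_1K),\theta(\nabla_2K))$ on $S\times T$. Fix $\omega_0\in S\times T$. For $\omega\in S\times T$ write $\omega-\omega_0=(X,Y)$ and $r=|\omega-\omega_0|$, and let $a,b$ be the derivatives of $K$ at $\omega$. By (5) there is a constant $c$ with
$$bY\geqq aX+(\varepsilon r^2-cr)e.$$
Since $X$ and $Y$ are scalars, applying $\theta$ gives $F(\omega)^T(\omega-\omega_0)\ge\varepsilon r^2-cr$. So (4) has a solution $(x,y)$. By (1), it is feasible for both problems with $t=0$.

If $K(u,y)>K(x,y)$ for some $u\in S$, then $\nabla_1K(x,y)(u-x)>0$. This vector would have positive mean, contrary to feasibility. The same argument applies to the second player, so $(x,y)$ is an equilibrium point.

Finally, $\theta$ satisfies the implications of Theorem 1(i) by monotonicity, and the mean in that theorem is unique. ∎

For example, let $C=R^p_+$ with $p\ge3$ odd, let $e=(1,\dots,1)^T$ and $S=T=R_+$, and let $\theta$ be the median of the coordinates. With the least feasible $t$, the pair becomes
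$$V\text{-min}\ K(x,y)-x\operatorname{med}(\nabla_1K)\,e\quad\text{subject to}\quad\operatorname{med}(\nabla_1K)\le0,\ \ x,y\ge0,$$
$$V\text{-max}\ K(u,v)-v\operatorname{med}(\nabla_2K)\,e\quad\text{subject to}\quad\operatorname{med}(\nabla_2K)\ge0,\ \ u,v\ge0.$$
Each program puts all its weight on whichever objective has the median slope at the current point. The median is not linear, so the dimension hypothesis in Theorem 1(ii) cannot be omitted. For even $p\ge4$ one may use the median of three of the coordinates.

REMARK 1. *Theorem 3 explains why ordinary multi-objective duality does not need a fixed multiplier. A kernel of Lagrangian form $f(y)+h(x,y)e$, with $h$ scalar, has $U$ equal to the line through $e$. Condition (ii) then holds for $\Gamma=\Lambda$, with $\lambda=\alpha$. It also holds for $\Gamma=\Lambda$ when $K_{ij}=f_i(y)+g_j(x)+h(x,y)$, with values in the entrywise ordered space of matrices $(v_i+u_j)$. There one takes the product of the two weightings. This is the structure behind the matrix duality of Gale, Kuhn and Tucker* [7].

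REMARK 2. *Suppose that every primal value is $\geqq$ some efficient primal value, and that every efficient primal value is an efficient dual value. Then weak duality holds, for $z<w$ would give an efficient primal value $z^*\leqq z<w$. Hence, for local pairs with this domination property, Theorem 1 also applies when weak duality is replaced by the assertion that efficient primal values are efficient for the dual.*

## References

[1] K. J. Arrow, *Social Choice and Individual Values* (Wiley, New York, 1951).

[2] D. Black, "On the rationale of group decision-making", *Journal of Political Economy* **56** (1948) 23–34.

[3] S. Chandra and M. V. Durga Prasad, "Symmetric duality in multi-objective programming", *J. Austral. Math. Soc. Ser. B* **35** (1993) 198–206.

[4] H. W. Corley, "Games with vector payoffs", *Journal of Optimization Theory and Applications* **47** (1985) 491–498.

[5] G. B. Dantzig, E. Eisenberg and R. W. Cottle, "Symmetric dual nonlinear programs", *Pacific J. Math.* **15** (1965) 809–812.

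[6] W. S. Dorn, "A symmetric dual theorem for quadratic programs", *Journal of the Operations Research Society of Japan* **2** (1960) 93–97.

[7] D. Gale, H. W. Kuhn and A. W. Tucker, "Linear programming and the theory of games", in *Activity Analysis of Production and Allocation* (ed. T. C. Koopmans), (Wiley, New York, 1951) 317–329.

[8] A. H. Hamel and A. Löhne, "A set optimization approach to zero-sum matrix games with multi-dimensional payoffs", arXiv:1701.08514 (2017).

[9] J. C. Harsanyi, "Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility", *Journal of Political Economy* **63** (1955) 309–321.

[10] D. S. Kim, Y. J. Lee and H. J. Lee, "Nondifferentiable multiobjective second order symmetric duality with cone constraints", *Taiwanese J. Math.* **12** (2008) 1943–1964.

[11] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications* (Academic Press, New York, 1980).

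[12] B. Mond and T. Weir, "Generalized concavity and duality", in *Generalized Concavity in Optimization and Economics* (eds. S. Schaible and W. T. Ziemba), (Academic Press, 1981) 263–279.

[13] H. Norde, J. Potters, H. Reijnierse and D. Vermeulen, "Equilibrium selection and consistency", *Games and Economic Behavior* **12** (1996) 219–225.

[14] C. R. Plott, "A notion of equilibrium and its possibility under majority rule", *American Economic Review* **57** (1967) 787–806.

[15] L. S. Shapley, "Equilibrium points in games with vector payoffs", *Naval Research Logistics Quarterly* **6** (1959) 57–61.

[16] T. Weir and B. Mond, "Symmetric and self duality in multiobjective programming", *Asia-Pacific Journal of Operational Research* **5** (1988) 124–133.

[17] M. Whitmeyer, "Inverse comparative statics", arXiv:2612.26926 (2026).

[18] X. Yang, S. Wang and D. Li, "Symmetric duality for a class of multiobjective programming", *Internat. J. Math. Math. Sci.* **24** (2000) 617–625.
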